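\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Kantorovich metric between Markov chains:\\ an optimal horizon and a strongly polynomial approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kantorovich metric of Banse, Romao, Abate and Jungers compares two labeled Markov chains through the words they emit. Words of length $n$ determine it up to an additive error $2^{-n}$. We prove a relative error bound that is uniform over all transition probabilities: with $s$ states in total, words of length $\Oh(s+\log\eps^{-1})$ give relative error $\eps$, and this order is optimal. Behind this lies a new inequality. The total variation distance on words of length $n+1$ is at most $2^{\Oh(r)}\binom nr$ times the metric, where $r\le n$ is the number of states minus the number of labels. The inequality is sharp up to the factor $2^{\Oh(r)}$.

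We then give a randomized algorithm that reaches relative error $\eps$ in $\Ot(s^5\eps^{-2})$ arithmetic operations, however small the metric and the probabilities are. In contrast, comparing the metric exactly with a rational number is undecidable.
\end{abstract}

\section{Introduction}

Finite Markov models are widely used in place of dynamical systems that are too complex to analyze, or that are known only through data. Choosing between such models requires a way to measure how much their outputs differ. As the models improve, the differences between them become small. The measure therefore has to be computed with an error that is small compared with its own value.

In this paper, we study this problem for the metric $d$ introduced by Banse, Romao, Abate and Jungers \cite{BRAJ23,BRAJ25}. It is the limit of the Kantorovich distances $K_n$ between the distributions of the first $n$ labels, with the Cantor distance as transport cost. The main theorem of \cite{BRAJ23} is a recursion for $K_n$. It yields the bound $0\le d-K_n\le2^{-n}$, and an algorithm that computes $K_n$ in $\Oh(s^2|\A|^{n+1})$ operations for $s$ states and an alphabet $\A$. Banse, Abate and Jungers \cite{BAJ25} later wrote the metric as a discounted sum of the total variation distances $T_n$ on words of length $n$. They proved that computing it exactly is \#P-hard, and bounded $T_n/d$ by an exponential in $n$. They left open whether exact computation is decidable, and whether the metric can be approximated in polynomial time.

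Relative approximation of total variation distances has advanced quickly. There are polynomial schemes for product distributions \cite{FGJW23} and fully observed Markov chains \cite{FLL24}. Fu \cite{Fu26} gave a deterministic scheme for mixtures of these, in which the exponent of $\eps^{-1}$ is linear in the number of components. The closest work to ours is by Bhattacharyya, Cormode, Fu and Meel \cite{BCFM26}, whose randomized scheme covers arbitrary mixtures of products and structured probabilistic circuits. Applied to two labeled chains, their method keeps $\Ot(n^2s\eps^{-2})$ vectors at each step and approximates $T_n$ in $\Ot(n^3s^3\eps^{-2})$ operations.

A polynomial scheme for $d$ can already be assembled from these results, by taking $n\approx\log_2(1/(\eps d))$. Indeed, by a theorem of Paz \cite{Paz71}, $d>0$ implies $T_{s-1}>0$. Hence $\log(1/d)=\Oh(bs)$ when $d>0$ and the probabilities have a common denominator of $b$ bits. The resulting cost, $\Ot(b^3s^6\eps^{-2})$, is the best that we know how to extract from the literature. Both this horizon and this cost are unbounded for a fixed number of states.

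Our key contribution is to show that the necessary horizon does not depend on the probabilities at all. We construct a norm that the chains expand very little and that is comparable with the metric. Nearly extremal norms go back to Rota and Strang \cite{RS60}. Related uniform estimates for the joint spectral radius appear in \cite{Bochi03,Breuillard21,EW23,CS26}. Those concern the largest matrix product of a given length, whereas we must control a sum over all products while losing only a constant factor per state. We achieve this with the $K$- and $J$-functionals of real interpolation theory \cite{BL76} and a rank argument.

We obtain three results. The first, and the main one, is a sharp polynomial bound on $T_n/d$, which gives the optimal horizon $\Theta(s+\log\eps^{-1})$ for relative error $\eps$. The second is an estimator whose cost is quadratic, rather than cubic, in the horizon. Together they lower the cost above from $\Ot(b^3s^6\eps^{-2})$ to $\Ot(s^5\eps^{-2})$. The third is the undecidability of exact comparison, which we obtain by adapting a reduction of Kiefer \cite{Kiefer18}.

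\paragraph*{Outline} Section~\ref{sec:metric} recalls the metric and states the horizon bound, the approximation scheme and the undecidability result. Section~\ref{sec:application} draws consequences for data-driven abstractions. The proofs are collected in the appendix.

\paragraph*{Notations} The set of words of length $n$ over $\A$ is $\A^n$, and $|w|$ is the length of $w$. Signed measures on states are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $\one$ is the all-ones column. Inequalities between seminorms are pointwise. An \emph{operation} is an arithmetic operation, a comparison or a fair coin toss, and all counts use classical matrix multiplication. The symbol $\Ot$ hides factors polylogarithmic in the displayed parameters.

\section{Relative approximation of the Kantorovich metric}\label{sec:metric}

\subsection{Preliminaries}

\begin{defn}[Markov chain]
A \emph{labeled Markov chain} $\Sigma=(\St,\A,P,\mu,L)$ consists of finite sets $\St$ and $\A$ of states and labels, a stochastic matrix $P$ on $\St$, an initial distribution $\mu$, and a map $L:\St\to\A$. We write $p^n$ for the distribution on $\A^n$ of the labels of the first $n$ states visited.
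\end{defn}

Fix two chains $\Sigma_1,\Sigma_2$ over the same alphabet.

\begin{defn}[Kantorovich metric, \cite{BRAJ23}]
The \emph{Cantor distance} between two distinct words of $\A^n$ is $2^{-l}$, where $l\ge1$ is the first position at which they differ. Let $K_n$ be the least expected Cantor distance over all couplings of $p_1^n$ and $p_2^n$. The \emph{Kantorovich metric} is $d=d(\Sigma_1,\Sigma_2)=\lim_nK_n$.
\end{defn}

Let $T_k=\frac12\sum_{w\in\A^k}|p_1^k(w)-p_2^k(w)|$, with $T_0=0$. Since $1-T_k=\sum_w\min\{p_1^k(w),p_2^k(w)\}$, the recursion of \cite[Theorem~1]{BRAJ23} reads $K_{n+1}=K_n+2^{-n-1}(T_{n+1}-T_n)$, and $K_1=T_1/2$. Summation by parts gives, as in \cite[Theorem~1]{BAJ25},
\begin{equation}\label{eq:series}
K_n=\sum_{k=1}^{n-1}2^{-k-1}T_k+2^{-n}T_n,\qquad d=\sum_{k\ge1}2^{-k-1}T_k .
\end{equation}

Let $\St$ be the disjoint union of the two state sets. We delete from $\A$ every label that no state carries, and put
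\[
s=|\St|,\qquad r=s-|\A|.
\]
If $r=0$, the chains have no label in common, so $T_k=1$ for $k\ge1$ and $d=1/2$. We assume from now on that $r\ge1$.

Let $P=\operatorname{diag}(P_1,P_2)$ and $\alpha=(\mu_1,-\mu_2)$. Let $[a]\subseteq\St$ be the set of states labeled $a$, and $E_a$ the diagonal indicator matrix of $[a]$. Put $M_a=E_aP$ and $M_{a_1\cdots a_k}=M_{a_1}\cdots M_{a_k}$, so that $p_1^k(w)-p_2^k(w)=\alpha M_w\one$. We work with the seminorms
\[
N_k(x)=\sum_{w\in\A^k}|xM_w\one|,\qquad N(x)=\sum_{k\ge1}2^{-k}N_k(x)
\]
on $\mathbb{R}^{\St}$. They satisfy $N_k(\alpha)=2T_k$ and $N(\alpha)=4d$.

For a seminorm $\nu$, define the seminorm $(\Phi\nu)(x)=\sum_{a\in\A}\nu(xM_a)$. The map $\Phi$ is monotone and commutes with nonnegative linear combinations. We have $\Phi N_k=N_{k+1}$, and $\Phi\|\cdot\|\le\|\cdot\|$ because $P$ is stochastic. Applying $\Phi^k$ to $N_0\le N_1\le\|\cdot\|$ gives $N_k\le N_{k+1}\le\|\cdot\|$. In particular, $T_n$ and $K_n$ are nondecreasing, and
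\begin{equation}\label{eq:basic}
N_1\le N\le\|\cdot\|,\qquad \Phi N\le2N,\qquad\Phi\|\cdot\|\le\|\cdot\|.
\end{equation}

\subsection{An optimal horizon}

The seminorm $N$ measures $d$, but $\Phi$ may double it. The norm $\|\cdot\|$ does not grow under $\Phi$, but it may be arbitrarily larger than $N$. To obtain both good properties at once, we compare $N$ with $2^{-i}\|\cdot\|$ for each integer $i\ge1$, which we call a \emph{scale}.

\begin{defn}[Split scale]
The $K$-functional \cite{BL76} at scale $i$ is the seminorm
\[
\kappa_i(u)=\min_{u=u'+u''}\bigl(N(u')+2^{-i}\|u''\|\bigr).
\]
For $\beta,\gamma\ge0$, the scale $i$ is \emph{$(\beta,\gamma)$-split} if $\kappa_i\le\beta N+\gamma2^{-i}\|\cdot\|$.
\end{defn}

Two lemmata lead to the main theorem. The first says that few scales fail to be split, and the second uses this to build the desired norm.

\begin{lem}\label{lem:scales}
Let $\beta,\gamma\in(0,1]$. The scales $i\ge\log_2(2/\beta)$ that are not $(\beta,\gamma)$-split can be covered by at most $r$ intervals, each consisting of at most $\log_2\frac{200}{\beta\gamma}$ consecutive integers. In particular, at most $(r+1)\log_2\frac{200}{\beta\gamma}$ scales are not $(\beta,\gamma)$-split.
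\end{lem}

\begin{lem}\label{lem:norm}
Let $\theta\in(0,1/2]$ and $G_\theta=2^{14}(2^{22}/\theta)^r$. For every integer $\ell\ge1$, there is a norm $\nu$ on $\mathbb{R}^{\St}$ such that
\[
N\le\nu\le G_\theta\bigl(N+2^{-\ell}\|\cdot\|\bigr)\qquad\text{and}\qquad\Phi\nu\le(1+\theta)\nu .
\]
\end{lem}

\begin{thm}\label{thm:horizon}
For any two chains and any $n\ge r$,
\begin{align}
T_{n+1}&\le2^{24r+15}\binom nr\,d,\label{eq:tv}\\
0\le d-K_n&\le2^{24r+15}\binom nr\,2^{-n}\,d.\label{eq:tail}
\end{align}
Moreover, for $\eps\in(0,1)$, we have $(1-\eps)d\le K_n\le d$ whenever
\begin{equation}\label{eq:horizon}
n\ge n(\eps):=96r+3\lceil\log_2\eps^{-1}\rceil .
\end{equation}
\end{thm}

Inequality \eqref{eq:tail} is a relative counterpart of the bound $d-K_n\le2^{-n}$ of \cite[Theorem~2]{BRAJ23}. Inequality \eqref{eq:tv} replaces the exponential growth in \cite[Proposition~4]{BAJ25}, which here reads $T_n\le2^nd$, by polynomial growth. Since $d\le2K_{n(1/2)}\le T_{n(1/2)}$, it also gives a quantitative version of Paz's theorem:
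\begin{equation}\label{eq:window}
d\le T_{96r+3},\qquad T_{n+1}\le2^{24r+15}\binom nr\,T_{96r+3}\quad(n\ge r).
\end{equation}
No assumption of mixing, rank or positivity is involved. The next example shows that \eqref{eq:tv} is optimal up to a factor $2^{\Oh(r)}$, and \eqref{eq:horizon} up to a constant factor.

\begin{exmp}\label{ex:sharp}
Let $\Sigma_1$ have states $0,\dots,r$ and start at $0$. From $j<r$ it moves to $j+1$ with probability $\zeta\in(0,1)$, and otherwise stays. State $r$ is absorbing and has label $1$, and all other states have label $0$. Let $\Sigma_2$ have a single state, with label $0$. There are $r+2$ states and two labels.

Here $T_{n+1}$ is the probability of at least $r$ successes in $n$ independent trials with success probability $\zeta$. Thus $T_{n+1}\le\binom nr\zeta^r$, with asymptotic equality as $\zeta\to0$. Since $\sum_n\binom nr2^{-n}=2$, formula \eqref{eq:series} gives $0<d\le\zeta^r/2$. We also have $d-K_n\ge2^{-n-1}(T_{n+1}-T_n)$. Therefore, for $n\ge r$,
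\[
\liminf_{\zeta\to0}\frac{T_{n+1}}d\ge2\binom nr,\qquad
\liminf_{\zeta\to0}\frac{d-K_n}d\ge\binom{n-1}{r-1}2^{-n}.
\]
Finally, $K_n=0$ for $n\le r$. A horizon that gives relative error $\eps$ for every $\zeta$ is therefore at least $\max\{r+1,\log_2\eps^{-1}\}$. Note that the additive bound certifies relative error $\eps$ only at horizons above $r\log_2\zeta^{-1}$.
\end{exmp}

Theorem~\ref{thm:horizon} turns the deterministic algorithm of \cite{BRAJ23} into a relative approximation scheme.

\begin{cor}\label{cor:det}
Fix $\eta>0$. A number in $[(1-\eps)d,d]$ can be computed deterministically in
$\Oh\bigl(s^2|\A|^{cr}\eps^{-(1+\eta)\log_2|\A|}\bigr)$ operations, where $c$ depends only on $\eta$.
\end{cor}

For a fixed alphabet, the exponent of $\eps^{-1}$ is thus independent of the number of states.

\subsection{A strongly polynomial approximation scheme}

To remove the exponential dependence on $r$, we keep only a small weighted sample of the vectors $\alpha M_w$. The idea of sampling prefixes according to their Lewis weights is due to \cite{BCFM26}, where each step preserves every linear test within a factor $1\pm\Oh(\eps/n)$. We require only that each step be unbiased and have small variance. The errors then accumulate as they do in a particle filter \cite{CDG11}. The weights come from a rounded version of the iteration of Cohen and Peng \cite{CP15}.

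\begin{lem}\label{lem:thin}
There is a randomized procedure $\textnormal{\textsc{Thin}}(Z,B)$ with the following properties. Its input is a list $Z$ of $m$ vectors in $\mathbb{R}^D$ and a power of two $B\ge1$. It uses $\Oh((mD^2+D^3)\log(2m))$ operations. It returns a list $Z'$ of at most $64BD+1$ vectors, each equal to a vector of $Z$ times a power of two in $[1,m]$. If $h(z)=\sum_y|zy|$, where $y$ runs over any fixed finite family of columns, then
\[
\E\sum_{z\in Z'}h(z)=\sum_{z\in Z}h(z),\qquad
\operatorname{Var}\sum_{z\in Z'}h(z)\le\frac1B\Bigl(\sum_{z\in Z}h(z)\Bigr)^2.
\]
\end{lem}

Algorithm~\ref{alg:sample} applies this procedure to each label separately, with fresh randomness at each call. An empty list is left empty.

\begin{algorithm}[ht!]
\caption{$\textsc{SampleKant}(n)$}\label{alg:sample}
\begin{algorithmic}
\State $B\gets$ the least power of two that is at least $n$
\State $X\gets(\alpha)$
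\For{$k=1,\dots,n$}
  \State $\widehat T_k\gets\frac12\sum_{x\in X}N_1(x)$
  \For{$a\in\A$}
    \State $Z_a\gets\textsc{Thin}\bigl((xE_a)_{x\in X},B\bigr)$, working in $\mathbb{R}^{[a]}$
  \EndFor
  \State $X\gets(zP)_{a\in\A,\,z\in Z_a}$
\EndFor
\State \Return $\widehat K_n=\sum_{k=1}^{n-1}2^{-k-1}\widehat T_k+2^{-n}\widehat T_n$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:estimator}
Algorithm~\ref{alg:sample} uses $\Oh(n^2s^3\log(ns))$ operations in the worst case. For every $k\le n$,
\[
\E\widehat T_k=T_k,\quad\operatorname{Var}\widehat T_k\le2T_k^2,\qquad
\E\widehat K_n=K_n,\quad\operatorname{Var}\widehat K_n\le2K_n^2.
\]
On rational input, all numbers that occur have bit length polynomial in $n$ and the input size.
\end{thm}

Combining the two theorems gives the announced scheme.

\begin{cor}\label{cor:fpras}
Let $\eps,\delta\in(0,1)$ and $n=n(\eps/2)$. One can compute $\widehat d$ such that $|\widehat d-d|\le\eps d$ with probability at least $1-\delta$, using
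\[
\Oh\bigl(n^2s^3\log(ns)\,\eps^{-2}\log(2/\delta)\bigr)=\Ot\bigl(r^2s^3\eps^{-2}\log(2/\delta)\bigr)
\]
operations. On rational input, all numbers have polynomial bit length. The same guarantee and the same cost hold with $K_m$ in place of $d$, for every $m\ge1$.
\end{cor}

\begin{rem}[Other discount factors]\label{rem:base}
For $\lambda\in(0,1)$, let $d_\lambda=\sum_{k\ge1}\lambda^k(T_k-T_{k-1})$, so that $d=d_{1/2}$. The metric of \cite{BAJ25} is $d_\lambda/\lambda$, with $1/\lambda$ the size of the alphabet. Passing from $1/2$ to $\lambda\le1/2$ multiplies the terms with $k>n$ by at most $(2\lambda)^n$, and the other terms by at least $(2\lambda)^n$. The relative truncation error can therefore only decrease, and the horizon \eqref{eq:horizon} remains valid. So does Corollary~\ref{cor:fpras}, with the coefficients $(1-\lambda)\lambda^k$ and $\lambda^n$ in the last line of Algorithm~\ref{alg:sample}.
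\end{rem}

\subsection{Exact comparison}

Kiefer \cite{Kiefer18} proved that the total variation distance on infinite words cannot be compared algorithmically with a rational threshold. His argument carries over to the discounted setting. This answers the decidability question of \cite[Remark~4]{BAJ25} in its threshold form.

\begin{prop}\label{prop:undecidable}
Given two chains with rational probabilities and a rational number $\tau$, it is undecidable whether $d>\tau$, and whether $d=\tau$. This holds with four labels and a fixed number of states. It also holds for $d_\lambda$, for each fixed rational $\lambda\in(0,1)$.
\end{prop}

\section{Application to data-driven abstractions}\label{sec:application}

\subsection{Adaptive refinement with relative accuracy}

In \cite{BRAJ23}, an abstraction of a dynamical system is a Markov chain whose states form a set $\mathcal W$ of output words. Initially $\mathcal W=\A$. A candidate refinement replaces one word $w$ by the words $wa$, $a\in\A$. Each iteration selects the candidate whose chain is farthest from the current one in the metric $d$.

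With additive accuracy $\eps$, performing $R$ iterations costs $\Oh(|\A|^{\lceil\log_2\eps^{-1}\rceil+4}R^4)$ operations \cite[Corollary~2]{BRAJ23}. Such an accuracy says nothing about the selection once all candidates are within $\eps$ of the current chain. Distances become small early: in the example of \cite{BRAJ23}, even the selected ones are below $0.006$. The following guarantee does not depend on their size.

\begin{cor}\label{cor:refine}
Suppose that the chains of the candidates are available, as assumed in \cite{BRAJ23}. Then $R$ iterations can be performed in $\Ot(R^7|\A|^6\eps^{-2}\log(2/\delta))$ operations so that, with probability at least $1-\delta$, every selected candidate achieves at least $1-\eps$ times the largest distance available at its iteration.
\end{cor}

\subsection{Fitting a chain from short trajectories}

When the data come from a Markov chain of bounded size, \eqref{eq:window} gives the parametric rate of estimation in the metric $d$. The length of the trajectories does not depend on the accuracy sought, and the bound is uniform over all such chains, including degenerate ones.

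\begin{cor}\label{cor:data}
Let $\Sigma$ have at most $s_0$ states, and observe $m$ independent output words of length $n_0=192s_0+3$. Among chains with at most $s_0$ states, let $\widehat\Sigma$ be one whose distribution on $\A^{n_0}$ is closest in total variation to the empirical distribution. Then $\E\,d(\Sigma,\widehat\Sigma)\le\sqrt{|\A|^{n_0}/m}$.
\end{cor}

\section{Conclusion and further research}

The Kantorovich metric between two Markov chains is determined, up to relative error $\eps$, by words of length $\Oh(r+\log\eps^{-1})$, and no smaller order suffices. This led to a randomized approximation scheme whose number of operations is polynomial and independent of the transition probabilities.

Our constants are large, and we have not tested the algorithm numerically. It would be useful to know the best constant in \eqref{eq:horizon}. We also leave open whether a deterministic scheme can be polynomial in $s$ and $\eps^{-1}$, and whether $d_\lambda$ can be approximated in time polynomial in $s$, $\eps^{-1}$ and $\log\frac1{1-\lambda}$.

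\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:scales}}

Let $h=\lceil\log_2\frac{100}{\beta\gamma}\rceil\le\log_2\frac{200}{\beta\gamma}$. Cover the scales in question greedily, from left to right, by intervals of $h$ integers. Suppose that $r$ intervals do not suffice. Then there are non-split scales $i_1<\dots<i_{r+1}$ with $i_{j+1}\ge i_j+h$ and $t_j:=2^{-i_j}\le\beta/2$. We will construct a matrix of order $r+1$ that is both singular and nonsingular.

For each $j$, take a vector $u_j$ that violates the splitting inequality at scale $i_j$, normalized by $\kappa_{i_j}(u_j)=1$. Then
\[
N(u_j)\le\frac1\beta,\qquad\|u_j\|\le\frac1{\gamma t_j}.
\]
By the Hahn--Banach theorem, there is a linear functional $y_j$ with $y_j(u_j)=1$ and
\[
|y_j(u)|\le\kappa_{i_j}(u)\le\min\{N(u),\,t_j\|u\|\}\quad\text{for all }u.
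\]

Choose one state in each class $[a]$, let $e_a$ be its unit vector, and put $\Pi u=\sum_a(uE_a\one)e_a$. Then $\|\Pi u\|=N_1(u)\le N(u)$. The vector $u-\Pi u$ has zero sum on every class, and such vectors form a space of dimension $s-|\A|=r$. Hence the matrix
\[
H_{jk}=y_k(u_j-\Pi u_j),\qquad1\le j,k\le r+1,
\]
is singular.

On the other hand, $|y_k(\Pi u_j)|\le t_kN(u_j)\le t_k/\beta\le1/2$. This gives $H_{jj}\ge1/2$, and
\begin{align*}
|H_{jk}|&\le\frac1\beta+\frac12\le\frac2\beta&&\text{for }k<j,\\
|H_{jk}|&\le\frac{t_k}{\gamma t_j}+\frac{t_k}\beta\le\frac{t_k}{t_j}\Bigl(\frac1\gamma+\frac12\Bigr)\le\frac2\gamma\,2^{-h(k-j)}&&\text{for }k>j.
\end{align*}
Let $\rho=10/\beta$, so that $\rho2^{-h}\le\gamma/10$. For every $j$,
\[
\sum_{k\ne j}|H_{jk}|\rho^{k-j}\le\frac2\beta\sum_{l\ge1}\Bigl(\frac\beta{10}\Bigr)^l+\frac2\gamma\sum_{l\ge1}\Bigl(\frac\gamma{10}\Bigr)^l\le\frac49<H_{jj}.
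\]
The matrix $(H_{jk}\rho^{k-j})$ is strictly diagonally dominant, hence nonsingular. It is similar to $H$, which is a contradiction.

The last assertion follows because fewer than $\log_2(2/\beta)$ scales were excluded. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

The norm $\nu$ will be the least cost of distributing a vector over the scales. We choose the costs so that an optimal distribution uses only scales at which $\Phi$ expands by at most $1+\theta$.

\emph{Step 1: the weights.} Apply Lemma~\ref{lem:scales} with $(\beta,\gamma)=(1/12,\theta/5)$. The non-split scales $i\ge5$ are covered by at most $r$ intervals, each of at most $\log_2(12000/\theta)$ integers. We sort the scales $i\in\{1,\dots,\ell\}$ into three types:
\begin{itemize}
\item $i$ is \emph{steep} if $i\le4$, or $i=\ell$, or $i$ lies in one of these intervals;
\item $i$ is a \emph{border} if it is not steep and $i+1$ is steep;
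\item $i$ is \emph{flat} otherwise.
\end{itemize}
A border immediately precedes either $\ell$ or the left end of an interval, so there are at most $r+1$ borders. Border and flat scales are $(1/12,\theta/5)$-split.

For flat $i$, let $\beta_i$ be the least $\beta\ge0$ such that $i$ is $(\beta,1/10)$-split. This condition is closed in $\beta$, and it holds for $\beta=1/12$ because $\theta/5\le1/10$. So $\beta_i$ exists and $\beta_i\le1/12$. Define
\[
q_i=\begin{cases}(1+\theta)/2&\text{if $i$ is steep},\\ 3/4&\text{if $i$ is a border},\\ 1-3\beta_i&\text{if $i$ is flat},\end{cases}
\qquad g_0=1,\qquad g_i=g_{i-1}/q_i .
\]
All $q_i$ lie in $[1/2,1]$, and $q_i\ge3/4$ when $i$ is not steep.

\emph{Step 2: $g_\ell\le G_\theta$.} If $\beta_i>\beta$, then $i$ is not $(\beta,1/10)$-split. By Lemma~\ref{lem:scales},
\begin{align*}
\sum_{i\text{ flat}}\beta_i&=\int_0^{1/12}\#\{i\text{ flat}:\beta_i>\beta\}\,\mathrm d\beta
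\le(r+1)\int_0^{1/12}\log_2\frac{2000}\beta\,\mathrm d\beta\\
&=\frac{r+1}{12}\log_2(24000e)\le\frac43(r+1).
\end{align*}
For $0\le\beta\le1/12$ we have $(1-3\beta)^{-1}\le1+4\beta\le e^{4\beta}$. Multiplying the contributions of the three types, and using $\frac43e^{16/3}<277$, we get
\[
g_\ell\le2^5\Bigl(\frac{12000}\theta\Bigr)^r\Bigl(\frac43\Bigr)^{r+1}e^{16(r+1)/3}
\le32\cdot277\Bigl(\frac{277\cdot12000}\theta\Bigr)^r\le G_\theta .
\]

\emph{Step 3: the norm.} Put $J_0=\|\cdot\|$ and $J_i=N+2^{-i}\|\cdot\|$ for $i\ge1$. By \eqref{eq:basic}, every $J_i$ is at least $N$, and
\begin{equation}\label{eq:shift}
\Phi J_0\le J_0,\qquad\Phi J_{i-1}\le2J_i\quad(i\ge1).
\end{equation}
Define
\begin{equation}\label{eq:nu}
\nu(x)=\min\Bigl\{\sum_{i=0}^\ell g_iJ_i(u_i):\ x=\sum_{i=0}^\ell u_i\Bigr\}.
\end{equation}
The $g_iJ_i$ are finitely many norms on a finite-dimensional space, so the minimum is attained and $\nu$ is a norm. Since $g_iJ_i\ge N$ for all $i$, we have $\nu\ge N$. Also $\nu\le g_iJ_i$ for each $i$. The case $i=\ell$ and Step~2 give the required upper bound.

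\emph{Step 4: border and flat scales are not used.} Let $i$ be such a scale, so that $5\le i<\ell$, and let $u\ne0$. We claim that
\begin{equation}\label{eq:strict}
\nu(u)<g_iJ_i(u).
\end{equation}
Write $t=2^{-i}$, and take $u=u'+u''$ with $N(u')+t\|u''\|=\kappa_i(u)$. By the triangle inequality,
\begin{align*}
J_{i-1}(u'')&\le N(u)+N(u')+2t\|u''\|,\\
J_{i+1}(u')&\le N(u')+\tfrac t2\|u\|+\tfrac t2\|u''\|.
\end{align*}
Place $u''$ at scale $i-1$ and $u'$ at scale $i+1$. Since $q_i\le1$ and $1/q_{i+1}\le2$,
\[
\frac{\nu(u)}{g_i}\le q_iJ_{i-1}(u'')+\frac{J_{i+1}(u')}{q_{i+1}}\le q_iN(u)+\frac{t\|u\|}{2q_{i+1}}+3\kappa_i(u).
\]
If $i$ is a border, it is $(1/12,\theta/5)$-split, and the right-hand side is at most
\[
N(u)+\Bigl(\frac1{1+\theta}+\frac{3\theta}5\Bigr)t\|u\|.
\]
The bracket is less than $1$, because $\theta/(1+\theta)\ge2\theta/3$. If $i$ is flat, it is $(\beta_i,1/10)$-split and $q_{i+1}\ge3/4$. The right-hand side is then at most $N(u)+(\frac23+\frac3{10})t\|u\|$. In both cases \eqref{eq:strict} follows.

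\emph{Step 5: the action of $\Phi$.} Let $x=\sum_iu_i$ attain the minimum in \eqref{eq:nu}. If $u_i\ne0$ at a border or flat scale, then \eqref{eq:strict} gives
\[
\nu(x)\le\sum_i\nu(u_i)<\sum_ig_iJ_i(u_i)=\nu(x),
\]
which is impossible. So $u_i\ne0$ only if $i=0$ or $i$ is steep. For steep $i$, \eqref{eq:shift} gives
\[
\Phi\nu\le g_{i-1}\Phi J_{i-1}\le2q_ig_iJ_i=(1+\theta)g_iJ_i .
\]
For $i=0$ it gives $\Phi\nu\le\Phi J_0\le g_0J_0$. Since $\Phi\nu$ is a seminorm,
\[
(\Phi\nu)(x)\le\sum_i(\Phi\nu)(u_i)\le(1+\theta)\sum_ig_iJ_i(u_i)=(1+\theta)\nu(x).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

Let $\theta\in(0,1/2]$, and let $\nu$ be given by Lemma~\ref{lem:norm}. Since $N_1\le N\le\nu$,
\[
N_{n+1}=\Phi^nN_1\le(1+\theta)^n\nu\le G_\theta(1+\theta)^n\bigl(N+2^{-\ell}\|\cdot\|\bigr).
\]
Evaluating at $\alpha$ and letting $\ell\to\infty$ yields
\begin{equation}\label{eq:tvtheta}
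T_{n+1}\le2G_\theta(1+\theta)^nd\qquad(n\ge0).
\end{equation}
Put $q=(1+\theta)/2\le3/4$. By \eqref{eq:series}, \eqref{eq:tvtheta} and the monotonicity of $K_n$,
\begin{equation}\label{eq:tailtheta}
0\le d-K_n\le\sum_{j\ge n}2^{-j-2}T_{j+1}\le2G_\theta d\cdot\frac14\sum_{j\ge n}q^j\le2G_\theta\,q^nd .
\end{equation}

For $n\ge r$, choose $\theta=r/(2n)$. Since $(n/r)^r\le\binom nr$,
\[
2G_\theta(1+\theta)^n\le2^{15}\Bigl(\frac{2^{23}n}r\Bigr)^re^{r/2}\le2^{24r+15}\binom nr .
\]
This proves \eqref{eq:tv} and \eqref{eq:tail}.

For the last assertion, choose $\theta=1/2$. As $3/4\le2^{-2/5}$, inequality \eqref{eq:tailtheta} gives $d-K_n\le2^{23r+15-2n/5}d$. If $n\ge n(\eps)$, then $2n/5\ge38r+\log_2\eps^{-1}\ge23r+15+\log_2\eps^{-1}$, so $d-K_n\le\eps d$. \qed

\subsection{Proof of Corollary~\ref{cor:det}}

Choose $\theta\in(0,1/2]$, depending only on $\eta$, such that $\log_2\frac2{1+\theta}\ge\frac1{1+\eta}$. Let $n=\lceil(1+\eta)\log_2(2G_\theta/\eps)\rceil$. By \eqref{eq:tailtheta}, $(1-\eps)d\le K_n\le d$. Moreover $n+1\le cr+(1+\eta)\log_2\eps^{-1}$ for some $c$ depending only on $\eta$. By \cite[Corollary~1]{BRAJ23}, $K_n$ can be computed in $\Oh(s^2|\A|^{n+1})$ operations when $|\A|\ge2$. When $|\A|=1$, we have $d=0$. \qed

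\subsection{Proof of Lemma~\ref{lem:thin}}

Write $Z=(z_1,\dots,z_m)$. We first compute powers of two $\omega_j\in[1/m,1]$ such that
\begin{equation}\label{eq:scores}
\sum_j\omega_j\le32D,\qquad|z_jy|\le\omega_j\sum_l|z_ly|\quad\text{for all $j$ and all columns }y.
\end{equation}
Given weights $\omega$, put
\[
Q=\sum_j\frac{z_j^\top z_j}{\omega_j},\qquad\sigma_j=\max\{|z_jy|:y^\top Qy\le1\}.
\]
As $z_j^\top$ lies in the range of $Q$, we have $\sigma_j^2=z_jQ^+z_j^\top$, where $Q^+$ is the pseudoinverse. Hence $\sum_j\sigma_j^2/\omega_j=\operatorname{rank}Q\le D$.

Start from $\omega_j=1$, for which $\sigma_j\le\omega_j$. In each round, replace every $\omega_j$ by the least power of two that is at least $\max\{\sigma_j,1/m\}$. If $\sigma_j\le\omega_j$ for all $j$ before a round, then no weight increases. So $Q$ does not decrease in the semidefinite order, no $\sigma_j$ increases, and $\sigma_j\le\omega_j$ still holds after the round.

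Let $W$ and $W'$ be the total weights before and after a round. By the Cauchy--Schwarz inequality,
\[
W'\le2\sum_j\sigma_j+2\le2\sqrt{DW}+2 .
\]
Thus $V=\max\{1,W/D\}$ satisfies $V'\le4\sqrt V$, and $V\le16m^{2^{-t}}$ after $t$ rounds. After $\lceil\log_2\log_2(2m)\rceil$ rounds, $W\le32D$. Furthermore, $|z_jy|\le\omega_j\sqrt{y^\top Qy}$ for all $y$, and so
\[
y^\top Qy=\sum_l\frac{|z_ly|^2}{\omega_l}\le\sqrt{y^\top Qy}\,\sum_l|z_ly| .
\]
These two inequalities give the second part of \eqref{eq:scores}.

Now let $\pi_j=\min\{1,B\omega_j\}$. Scan the indices in order and pack them into groups, opening a new group whenever the sum of the $\pi_j$ in the current one would exceed $1$. Two consecutive groups have total more than $1$, so there are at most $2\sum_j\pi_j+1\le64BD+1$ groups. Independently in each group, select at most one index, choosing $j$ with probability $\pi_j$. The list $Z'$ consists of the vectors $z_j/\pi_j$ for the selected $j$.

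Since $h(z_j/\pi_j)=h(z_j)/\pi_j$, the expectation is as stated. Let $H=\sum_jh(z_j)$. Summing \eqref{eq:scores} over $y$ gives $h(z_j)\le\omega_jH$. An index with $\pi_j=1$ is alone in its group and contributes no variance. We bound the variance of every other group by its second moment:
\[
\operatorname{Var}\sum_{z\in Z'}h(z)\le\sum_{j:\pi_j<1}\frac{h(z_j)^2}{B\omega_j}\le\frac{H^2}B .
\]

In each round, the numbers $\sigma_j^2$ are obtained by Gaussian elimination in $\Oh(mD^2+D^3)$ operations. The weights are updated by repeated halving and comparison of squares, with at most $\log_2m$ halvings per index in total. The $\pi_j$ are powers of two in $[1/m,1]$, so each group needs at most $\log_2m$ coin tosses. This gives the stated cost. \qed

\subsection{Proof of Theorem~\ref{thm:estimator}}

Let $X_j$ be the list after $j$ iterations, with $X_0=(\alpha)$. Fix $k\le n$ and put
\[
Y_j=\sum_{x\in X_j}N_{k-j}(x),\qquad0\le j\le k-1 .
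\]
Then $Y_0=2T_k$ and $Y_{k-1}=2\widehat T_k$.

Let $1\le j\le k-1$, and condition on $X_{j-1}$. The function $h(z)=N_{k-j}(zP)$ has the form required in Lemma~\ref{lem:thin}. The numbers $H_a=\sum_{x\in X_{j-1}}h(xE_a)$ are nonnegative, and they sum to $Y_{j-1}$ because $\Phi N_{k-j}=N_{k-j+1}$. Since $Y_j=\sum_a\sum_{z\in Z_a}h(z)$ and the calls to \textsc{Thin} are independent,
\[
\E[Y_j\mid X_{j-1}]=Y_{j-1},\qquad\operatorname{Var}[Y_j\mid X_{j-1}]\le\frac1B\sum_aH_a^2\le\frac{Y_{j-1}^2}B .
\]
By induction, $\E\widehat T_k=T_k$ and $\E\widehat T_k^2\le(1+1/B)^{k-1}T_k^2\le eT_k^2$. The coefficients in \eqref{eq:series} are nonnegative, so linearity and Minkowski's inequality give $\E\widehat K_n=K_n$ and $\E\widehat K_n^2\le eK_n^2$. The variance bounds follow from $e-1<2$.

The class sizes $|[a]|$ sum to $s$, and $B<2n$. Hence each list $X_j$ has at most $64Bs+|\A|\le129ns$ vectors. In one iteration, the calls to \textsc{Thin} cost $\Oh(ns^3\log(ns))$ operations in total, and the products by $P$ cost $\Oh(ns^3)$. There are $n$ iterations.

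Finally, every vector of $X_j$ equals $c\,\alpha M_w$, with $|w|=j$ and $c$ a power of two in $[1,(129ns)^j]$. On rational input, these vectors and the matrices $Q$ therefore have a common denominator and numerators of polynomial bit length. Gaussian elimination can be carried out with intermediate numbers of polynomial bit length \cite{Edmonds67}. \qed

\subsection{Proof of Corollary~\ref{cor:fpras}}

If $K_n=0$, then $\widehat K_n=0$ almost surely. Otherwise, by Theorem~\ref{thm:estimator} and Chebyshev's inequality, the mean of $\lceil32\eps^{-2}\rceil$ independent runs is within $\eps K_n/2$ of $K_n$ with probability at least $3/4$. Let $\widehat d$ be the median of $\Oh(\log(2/\delta))$ independent such means. By Hoeffding's inequality, $|\widehat d-K_n|\le\eps K_n/2$ with probability at least $1-\delta$. Theorem~\ref{thm:horizon} gives $0\le d-K_n\le\eps d/2$, and the claim follows.

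To approximate $K_m$, use the horizon $\min\{m,n\}$. This suffices because $(1-\eps/2)K_m\le K_n\le K_m$ when $m\ge n$. \qed

\subsection{Proof of Proposition~\ref{prop:undecidable}}

A probabilistic automaton over $\{0,1\}$ consists of rational stochastic matrices $Q_0,Q_1$, a rational initial distribution $\iota$, and the indicator column $\chi$ of its accepting states. It accepts $w=a_1\cdots a_k$ with probability $f(w)=\iota Q_{a_1}\cdots Q_{a_k}\chi$. Given such an automaton and a rational $c\in[0,1]$, it is undecidable whether $f(w)>c$ for some word $w$, even when the number of states is a suitable fixed constant \cite{BC03}.

We use the labels $0,1,\mathsf y,\mathsf n$. The chain $\Sigma_1$ has a state $(v,a)$ with label $a$ for each automaton state $v$ and each $a\in\{0,1\}$. It also has two absorbing states, labeled $\mathsf y$ and $\mathsf n$. From $(v,\cdot)$ it moves to $(v',a)$ with probability $Q_a(v,v')/4$, to $\mathsf y$ with probability $\chi_v/2$, and to $\mathsf n$ with probability $(1-\chi_v)/2$. Its initial distribution is the result of one such move from $v\sim\iota$.

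The chain $\Sigma_2$ has one state per label, and $\mathsf y,\mathsf n$ are absorbing. Its initial distribution, and its transition probabilities from $0$ and from $1$, are $(\frac14,\frac14,\frac c2,\frac{1-c}2)$.

For $w\in\{0,1\}^k$ and $j\ge1$, the two chains give the same probability to $w$. Their probabilities of $w\mathsf y^j$ differ by $\frac124^{-k}(f(w)-c)$, and those of $w\mathsf n^j$ by the opposite amount. No other word occurs. Hence
\[
T_k=\frac12\sum_{|w|<k}4^{-|w|}|f(w)-c|,\qquad
d_\lambda=\frac\lambda2\sum_w\Bigl(\frac\lambda4\Bigr)^{|w|}|f(w)-c|,
\]
where $w$ runs over binary words. The number
\[
\tau=\frac\lambda2\sum_w\Bigl(\frac\lambda4\Bigr)^{|w|}(c-f(w))
=\frac\lambda2\Bigl(\frac c{1-\lambda/2}-\iota\bigl(I-\tfrac\lambda4(Q_0+Q_1)\bigr)^{-1}\chi\Bigr)
\]
is rational and computable. Comparing term by term, $d_\lambda\ge\tau$, with strict inequality exactly when $f(w)>c$ for some $w$. \qed

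\subsection{Proof of Corollary~\ref{cor:refine}}

Each iteration has at most $R|\A|$ candidates, and every chain has at most $(R+1)|\A|$ states. Apply Corollary~\ref{cor:fpras} to each of the at most $R^2|\A|$ pairs, with fresh randomness, accuracy $\eps/2$ and failure probability $\delta/(R^2|\A|)$. Select the candidate with the largest estimate. By the union bound, all estimates are accurate with probability at least $1-\delta$. In that case each selected distance is at least $\frac{1-\eps/2}{1+\eps/2}\ge1-\eps$ times the largest one. Each call costs $\Ot((R|\A|)^5\eps^{-2}\log(2/\delta))$ operations. \qed

\subsection{Proof of Corollary~\ref{cor:data}}

A minimizer $\widehat\Sigma$ exists by compactness. Let $\Delta$ be the total variation distance between the empirical distribution and the distribution $p^{n_0}$ of $\Sigma$. By the Cauchy--Schwarz inequality,
\[
\E\Delta\le\frac12\sum_{w\in\A^{n_0}}\sqrt{p^{n_0}(w)/m}\le\frac12\sqrt{|\A|^{n_0}/m}.
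\]
For the pair $(\Sigma,\widehat\Sigma)$, minimality and the triangle inequality give $T_{n_0}\le2\Delta$. This pair has $r\le2s_0$, so $d\le T_{n_0}$ by \eqref{eq:window}, and trivially when $r=0$. Taking expectations proves the claim. \qed

\end{document}
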